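# When Do Boxes Suffice? Data Localization Determines the Geometry and Sample Complexity of Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced task on $n$ pixels admits a classifier robust to changes of $\epsilon$ pixels only if its data are localized: the density must reach about $e^{2\epsilon^2/n}$. This fact motivated the certified classifier Box-NN, but it does not say whether boxes are the right geometry, or how much data robust learning needs. We show that one ratio answers both questions. Suppose that the density is at most $e^L$, let $\rho=L/(2\epsilon^2/n)$, and take $\sqrt n\ll\epsilon\ll n$. For fixed non-integer $\rho>1$, a bounded number of features of $\lfloor\rho\rfloor$ pixels each suffices to certify a constant fraction of the radius, while features of fewer pixels may do no better than chance. Thus boxes suffice below twice the minimal localization and fail above it. With $q$ values per pixel, the sample complexity of competing with all robust classifiers is $\Theta(q^{\lfloor\rho\rfloor})$. For $\ell_2$ attacks and a Gaussian reference measure, the corresponding sample complexity is $\Theta(n^{\lfloor 2L/\epsilon^2\rfloor})$. The main tool is a sharp hierarchy of concentration inequalities whose first member is McDiarmid's inequality.

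## 1 Introduction

Concentration of measure makes adversarial examples unavoidable when data are spread evenly over the input space (Shafahi et al., 2019). Pal, Sulam and Vidal (2023) drew the converse lesson for $\ell_2$ attacks: data that can be classified robustly must occupy a small volume. Pal, Vidal and Sulam (2024) proved such a *localization* theorem for sparse attacks, which alter a few pixels by arbitrary amounts. They used it to motivate Box-NN, a certified classifier that returns the label of the nearest box. They suggested that the same geometry should serve for harder data, and asked for richer decision regions that still generalize.

Their theorem does not describe the shape of a robust classifier. Sufficiently many tiny boxes can represent any single task, so the question is whether a *bounded* number suffices, independently of the distribution and the pixel resolution. More generally, suppose we know only that a robust classifier exists and how localized the data are. What must a classifier look at, and how many samples does it need?

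Earlier work leaves this open. Bubeck et al. (2018) bound robust sample complexity in terms of the size of a given family of classifiers or distributions. Assuming only that an $\ell_\infty$-robust classifier exists, Prach and Lampert (2024) obtain a bound of order $q^n$ at resolution $1/q$. Emmanouilidis et al. (2026) make localization constructive by assuming an approximate Gaussian mixture. For Gaussian data and $\ell_2$ radius $r$, Lange et al. (2026) learn robust classifiers by polynomial regression in time $n^{\tilde O(1/r^2)}$. We assume only a density bound and determine the exact exponent. Unlike the last of these results, ours concern samples and not running time.

Our contributions are as follows.

1. In Section 2 we prove that every function with bounded differences equals a Lipschitz function of boundedly many $j$-coordinate features, plus a remainder with tails $2e^{-2(j+1)t^2/n}$, outside an event of arbitrarily small probability. The case $j=0$ is the inequality of McDiarmid (1989).

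2. In Section 3 we make the number of features independent of $n$ by using polynomials of degree $j$ as features. This version also holds in Gaussian space.

3. In Section 4 we extend Box-NN to $j$-pixel features. The extension matches any classifier after a loss of about $\sqrt{nL/(2(j+1))}$ in radius, and is learnable from $O(q^j)$ samples.

4. In Section 5 we show that this loss is optimal, including its constant when $1\ll L\ll n/(j+1)$. This gives the threshold for boxes and the law $\Theta(q^{\lfloor\rho\rfloor})$. Section 6 proves the $\ell_2$ law.

The proofs combine two known methods. The first is weak regularity by entropy increments (Frieze and Kannan, 1999; Tao, 2006). We use it to get a finite form of the Aldous–Hoover representation, in the spirit of Aldous (1981), Elek and Szegedy (2012), Zhao (2015) and Dodos et al. (2021). The second is the entropy method (Boucheron et al., 2013), used with Shearer's inequality. Existing higher-order concentration inequalities, such as those of Bobkov et al. (2019), assume control of higher differences, whereas we assume only the Lipschitz condition. Kane (2012) and De and Servedio (2014) prove related decompositions of Gaussian polynomials, aimed at anticoncentration and central limit theorems.

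## 2 Bounded Differences imply Low-Order Structure

Let $(\Omega,\mu)$ be a product of $n$ probability spaces and let $X\sim\mu$. Unless stated otherwise, "Lipschitz" refers to the distance $\|x-x'\|_0$. Logarithms are natural. Standard facts about $\operatorname{Ent}(W)=\mathbb E W\log W-\mathbb EW\log\mathbb EW$ are collected in Appendix A.

**Definition 2.1 (Features and types).** Fix a finite set $V$ with $|V|\ge2$. A *feature on* a nonempty set $T\subseteq[n]$ is a measurable $V$-valued function of $x_T$. A *system* assigns to each such $T$ a finite, possibly empty, list $\mathcal F_T$ of features on $T$. Its *size* is the total number of features. It has *order $j$* if $\mathcal F_T$ is empty whenever $|T|>j$.

A *type* is a tuple $\alpha=(\alpha_T)_T$ with $\alpha_T\in V^{\mathcal F_T}$. The type $\tau(x)$ of a point lists its feature values. The distance between types is
$$D(\alpha,\alpha')=\min\{|C| : C\subseteq[n]\text{ meets every }T\text{ with }\alpha_T\ne\alpha'_T\}.$$

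Taking unions of the sets $C$ shows that $D$ is a metric. Also,
$$D(\tau(x),\tau(x'))\le\|x-x'\|_0. \tag{1}$$

With $m=n/(j+1)$, define
$$\Delta_j(\ell)=\begin{cases}\sqrt{m\ell/2}, & \ell\le 8m,\\ m\left(2+\log\frac{\ell}{8m}\right), & \ell>8m.\end{cases}$$
This function increases with $\ell$ and never exceeds $\sqrt{n\ell/(2(j+1))}$.

**Theorem 2.2 (Higher-order bounded differences).** *Let $\Omega$ be finite, let $g:\Omega\to V=\{0,\dots,n\}$ be 1-Lipschitz, and let $j\ge0$ and $\theta\in(0,1)$. There is an order-$j$ system of size at most $(2^{2n+1}\theta^{-2}\log(n+1))^{2^n}$, and a function $F$ on its types that is 1-Lipschitz for $D$, such that $h=F\circ\tau$ satisfies*
$$\mu\big(|g-h|>\Delta_j(\ell)\big)\le 2e^{-\ell}+\theta\qquad\text{for all }\ell>0.$$
*In particular, $h$ is 1-Lipschitz and $\mu(|g-h|>t)\le2e^{-2(j+1)t^2/n}+\theta$.*

The idea is to simulate $g(X)$ using one independent variable for each *set* of coordinates. Once the variables of the small sets are fixed, each remaining variable belongs to at least $j+1$ coordinates, and this overlap improves concentration. The next lemma provides the simulation. A *restriction* of a feature is obtained by fixing some of its arguments.

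**Lemma 2.3 (Independent model).** *Let $\theta\in(0,1)$. A system of size $N_0\ge1$ can be enlarged, by adding restrictions of its features, to a system of size at most $(2^{n+1}N_0\theta^{-2}\log|V|)^{2^n}$ with the following property. There are independent finite random variables $U_T$ and maps $\Phi_T$ such that the random type defined recursively by*
$$\sigma_T=\Phi_T\big((\sigma_S)_{S\subsetneq T},\,U_T\big) \tag{2}$$
*is within total variation distance $\theta$ of $\tau(X)$.*

*Proof.* Write $\mathsf H$ for Shannon entropy, and evaluate types at $X$ unless indicated otherwise. Put
$$\zeta=2^{-n}\theta^2,\qquad c=\zeta^{-1}\log|V|>1,\qquad \mathsf H_T=\mathsf H\big(\tau_T\mid(\tau_S)_{S\subsetneq T}\big).$$
Call $T$ *irregular* if
$$\mathsf H\big(\tau_T\mid(\tau_S)_{S\not\supseteq T},\,X_{T^c}\big)<\mathsf H_T-\zeta .$$
Since $X_T$ and $X_{T^c}$ are independent, there is then a value $z$ of $X_{T^c}$ with
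$$\mathsf H\big(\tau_T\mid(\tau_S(X_T,z))_{S\not\supseteq T}\big)<\mathsf H_T-\zeta .$$

A *round at $T$* does the following. For every $S$ that meets $T$ and is incomparable with it, and every $\phi\in\mathcal F_S$, it appends the restriction $\phi(\,\cdot\,,z_{S\setminus T})$ to $\mathcal F_{S\cap T}$. Afterwards the features on proper subsets of $T$ determine the conditioning variables in the last display. The list $\mathcal F_T$ is unchanged, so $\mathsf H_T$ drops by more than $\zeta$. We perform rounds as long as some set is irregular.

We now bound the size. The nonnegative quantity $\mathsf H_T$ starts at no more than $|\mathcal F_T|\log|V|$. It rises only when a feature is appended to $\mathcal F_T$, and then by at most $\log|V|$. So at any time, at most $c|\mathcal F_T|$ rounds have been performed at $T$.

Let $N_{\ge l}$ be the current number of features on sets of size at least $l$. A round creates such a feature only if both $|T|$ and $|S|$ exceed $l$. Hence
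$$N_{\ge n}\le N_0,\qquad N_{\ge l}\le N_0+c\,N_{\ge l+1}^2 .$$
Downward induction gives $2cN_{\ge l}\le(2cN_0)^{2^{n-l}}$. The process therefore stops, with a system of the stated size.

Now order the sets by nondecreasing size. No set preceding $T$ contains $T$, and no set is irregular. The chain rule therefore gives $\mathsf H(\tau)\ge\sum_T(\mathsf H_T-\zeta)$. Let $P$ be the law of $\tau(X)$, and define
$$\pi(\alpha)=\prod_TP\big(\alpha_T\mid(\alpha_S)_{S\subsetneq T}\big),$$
using an arbitrary conditional law when the conditioning event is null. Then
$$\mathrm{KL}(P\|\pi)=\sum_T\mathsf H_T-\mathsf H(\tau)\le\theta^2,$$
and Pinsker's inequality bounds the total variation distance by $\theta$. Finally, $\pi$ has the form (2): let $U_T$ be a table holding one draw of $\sigma_T$ for each possible value of $(\sigma_S)_{S\subsetneq T}$. ∎

Write $\sigma_{\le j}=(\sigma_T)_{|T|\le j}$. For any tuple $\alpha=(\alpha_T)_{|T|\le j}$, let $\sigma(\alpha,U)$ be the type obtained by starting from $\alpha$ and running (2) on the sets of size greater than $j$. This has the conditional law of $\sigma$ given $\sigma_{\le j}=\alpha$. By induction on $|T|$,
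$$\sigma_T(\alpha,U)\text{ depends only on those }\alpha_S\text{ and }U_S\text{ with }S\subseteq T. \tag{3}$$
Let $\operatorname{Ent}_i$ denote entropy in the group of variables $\{U_T: i\in T,\ |T|>j\}$, with the others fixed. Each variable lies in at least $j+1$ groups. By Lemma A.1, every positive function $W$ of these variables satisfies
$$(j+1)\operatorname{Ent}(W)\le\sum_{i=1}^n\mathbb E\operatorname{Ent}_i(W). \tag{4}$$

*Proof of Theorem 2.2.* For each nonempty $T$, take the feature $g_T(x_T)=\min_{z}g(x_T,z)$. The Lipschitz condition gives $g_T\le g\le g_T+n-|T|$. Apply Lemma 2.3 to these features.

Suppose that $C$ attains $D(\tau(x),\tau(x'))$, and let $T=[n]\setminus C$. If $T$ is nonempty, then $g_T(x_T)=g_T(x'_T)$, so
$$|g(x)-g(x')|\le|C|=D(\tau(x),\tau(x')).$$
This is trivial if $T$ is empty. Consequently the McShane extension
$$G(\sigma)=\min_x\big(g(x)+D(\sigma,\tau(x))\big)$$
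is 1-Lipschitz on all types and satisfies $G(\tau(x))=g(x)$.

Put $Z_\alpha=G(\sigma(\alpha,U))$ and $F(\alpha)=\mathbb EZ_\alpha$. By (3), if $\alpha$ and $\alpha'$ differ only on sets meeting $C$, then so do $\sigma(\alpha,U)$ and $\sigma(\alpha',U)$. Hence $F$ is 1-Lipschitz for $D$.

Again by (3), changing the whole $i$th group of variables changes $\sigma(\alpha,U)$ only on sets containing $i$. It thus changes $Z_\alpha$ by at most 1. Inequality (4) and Lemma A.2(i) give
$$\operatorname{Ent}(e^{\lambda Z_\alpha})\le m\min(\lambda^2/8,|\lambda|)\,\mathbb Ee^{\lambda Z_\alpha}.$$
Apply Lemma A.2(iii), with $\lambda_0=\sqrt{8\ell/m}$ if $\ell\le8m$ and $\lambda_0=\ell/m$ otherwise. This yields
$$\mathbb P\big(|Z_\alpha-F(\alpha)|>\Delta_j(\ell)\big)\le2e^{-\ell}.$$
So the set of types with $|G(\sigma)-F(\sigma_{\le j})|>\Delta_j(\ell)$ has probability at most $2e^{-\ell}$ in the model, and at most $2e^{-\ell}+\theta$ under the law of $\tau(X)$. Keeping only the features on sets of size at most $j$ completes the proof. ∎

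**Discussion on Theorem 2.2.**

1. Truncating the Efron–Stein expansion of $g$ at degree $j$ leaves a remainder of variance at most $n/(4(j+1))$. That says little about sets of volume $e^{-L}$, where localized data live. Allowing a nonlinear function of low-order features gives a subgaussian bound with the same constant.

2. The approximation $h$ is Lipschitz everywhere, including on the exceptional set. This is what will give pointwise certificates.

## 3 Low-Order Structure of Dimension-Free Size

The size in Theorem 2.2 grows quickly with $n$. We can remove this dependence by letting each feature add up many small terms. On a finite product space, a *polynomial of degree $j$* is a sum of functions of at most $j$ coordinates each. On $\mathbb R^n$, it is an ordinary polynomial of degree at most $j$. A *degree-$j$ test* is an indicator $\mathbf 1[P\ge0]$ for such a polynomial $P$.

**Theorem 3.1.** *For all $j\ge0$ and $\ell,\gamma>0$ there is $N=N(j,\ell,\gamma)$ such that the following hold for every $n$.*

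*(a) If $\Omega$ is finite and $g:\Omega\to\{0,\dots,n\}$ is 1-Lipschitz, then some function $h$ of $N$ degree-$j$ tests satisfies*
$$\mu\Big(|g-h|>\sqrt{\tfrac{n\ell}{2(j+1)}}+\gamma\sqrt n\Big)\le4e^{-\ell}.$$

*(b) If $\mu$ is standard Gaussian on $\mathbb R^n$ and $g$ is 1-Lipschitz for $\ell_2$, then some function $h$ of $N$ degree-$j$ tests satisfies*
$$\mu\Big(|g-h|>\sqrt{\tfrac{2\ell}{j+1}}+\gamma\Big)\le4e^{-\ell}.$$

*Proof of (a).* We will apply Lemma 2.3 to $B$ blocks of coordinates, where $B$ is large in terms of $j,\ell,\gamma$. Asymptotic notation refers to $B\to\infty$ and is uniform in $n$, $\mu$ and $g$. For $n<B$, Theorem 2.2 with $\theta=e^{-\ell}$ suffices, because each of its features is determined by $n$ tests. So assume $n\ge B$.

*Step 1: smoothing.* Let $\bar g=(g-\mathbb Eg)/\sqrt n$, with Efron–Stein expansion $\sum_S\bar g_S$ (O'Donnell, 2014, Chapter 8). Then
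$$\sum_S|S|\,\|\bar g_S\|_2^2=\sum_i\mathbb E\operatorname{Var}_i\bar g\le\tfrac14 .$$
Put $\delta=B^{-1/4}$ and $u=\sum_S(1-\delta)^{|S|}\bar g_S$. This is the average of $\bar g$ after resampling each coordinate with probability $\delta$, so it is $n^{-1/2}$-Lipschitz. The bounds $1-(1-\delta)^s\le\min(1,\delta s)$ and $s(1-\delta)^s\le1/\delta$ give
$$\|\bar g-u\|_2^2\le\delta,\qquad\sum_S|S|^3\|u_S\|_2^2\le B^{1/2}. \tag{5}$$

*Step 2: blocks.* Partition $[n]$ at random into $B$ blocks whose sizes differ by at most one. Call $S$ *split* if its elements lie in distinct blocks. This fails with probability at most $|S|^2/B$. Let $w=\sum_{S\text{ split}}u_S$. Let $\mathbb E_b$ average over block $b$, and put $\partial_b=I-\mathbb E_b$. By (5), we can fix a partition with
$$\|u-w\|_2^2\le\sum_b\|\partial_b(u-w)\|_2^2\le\sum_{S\text{ not split}}|S|\,\|u_S\|_2^2\le B^{-1/2}. \tag{6}$$
Fixing all but $j$ blocks turns $w$, and each $\mathbb E_bw$, into a polynomial of degree $j$.

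*Step 3: the squared gradient.* Put $v_b=\partial_bu$ and $\Gamma=\sum_bv_b^2$. We claim that
$$\mathbb E(\Gamma-\tfrac14)_+=o(1). \tag{7}$$
Inside each block, McDiarmid's inequality gives $\|v_b\|_6=O(B^{-1/2})$. The Efron–Stein inequality gives $\sum_b\mathbb E_bv_b^2\le1/4$ pointwise. So it suffices to bound $\sum_b\partial_b(v_b^2)$. The operators $\partial_b$ are commuting orthogonal projections, and hence
$$\Big\|\sum_b\partial_b(v_b^2)\Big\|_2^2=\sum_{b,c}\big\langle\partial_c(v_b^2),\partial_b(v_c^2)\big\rangle\le\sum_{b,c}\|\partial_c(v_b^2)\|_2^2 .$$
For any $v$, the function $(\mathbb E_cv)^2$ does not depend on block $c$. By Hölder's inequality,
$$\|\partial_c(v^2)\|_2^2\le\|v^2-(\mathbb E_cv)^2\|_2^2=\mathbb E\big[(\partial_cv)^2(v+\mathbb E_cv)^2\big]\le8\|v\|_6^3\,\|\partial_cv\|_2 .$$
By Cauchy–Schwarz and (5),
$$\sum_{b,c}\|\partial_c\partial_bu\|_2\le B\Big(\sum_S|S|^2\|u_S\|_2^2\Big)^{1/2}\le B^{5/4}.$$
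Thus $\|\sum_b\partial_b(v_b^2)\|_2^2=O(B^{-1/4})$, which proves (7).

*Step 4: rounding.* By McDiarmid's inequality, there is a positive integer $\kappa=\kappa(\ell)$ with $\mu(|\bar g|>\kappa)\le e^{-\ell}$. Let $\chi$ clip to $[-\kappa,\kappa]$ and round down to a multiple of $1/B$. Put $\lambda_0=\sqrt{8(j+1)\ell}$ and
$$Z=\chi(w),\qquad Z_b=\chi(\mathbb E_bw),\qquad \xi_b=|Z-Z_b|,\qquad Q=\sum_b\xi_b^2e^{\lambda_0\xi_b}.$$
By (5) and (6),
$$\mu(|\bar g-Z|>\gamma/2)\le e^{-\ell}+o(1). \tag{8}$$
We have $\xi_b\le|v_b|+e_b$, where $e_b=\min(2\kappa,|\partial_b(u-w)|+1/B)$. By (6), $\sum_b\mathbb Ee_b^2=o(1)$. Cauchy–Schwarz and (7) then give $\mathbb E(\sum_b\xi_b^2-\frac14)_+=o(1)$. Also,
$$\sum_b\mathbb E\xi_b^3\le4\sum_b\mathbb E|v_b|^3+8\kappa\sum_b\mathbb Ee_b^2=o(1).$$
Since $\xi_b\le2\kappa$, we have $Q\le\sum_b\xi_b^2+O(\sum_b\xi_b^3)$. Therefore
$$\mathbb E(Q-\tfrac14)_+=o(1). \tag{9}$$

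*Step 5: the model.* Treat the blocks as coordinates. Apply Lemma 2.3, with $\theta=B^{-2}$, to the feature $Z$ on $[B]$ and the features $Z_b$ on $[B]\setminus\{b\}$. The quantity $Q$ is a function of the type and is always $O(B)$, so (9) also holds in the model. By Markov's inequality,
$$\mathbb E\big[(Q-\tfrac14)_+\mid\sigma_{\le j}=\alpha\big]=o(1)$$
outside a set of $\alpha$ of probability $o(1)$.

Condition on such an $\alpha$. By (3), $Z_b$ does not depend on the $b$th group of variables. For $|\lambda|\le\lambda_0$, inequality (4) and Lemma A.2(ii) give
$$(j+1)\operatorname{Ent}(e^{\lambda Z})\le\frac{\lambda^2}2\,\mathbb E[e^{\lambda Z}Q]\le(1+o(1))\frac{\lambda^2}8\,\mathbb Ee^{\lambda Z},$$
where the last step uses $|\lambda Z|\le\lambda_0\kappa$. Let $F(\alpha)$ be the mean of $Z$ under $\sigma(\alpha,U)$. By Lemma A.2(iii),
$$|Z-F(\alpha)|\le\sqrt{\ell/(2(j+1))}+o(1)$$
except with probability $2e^{-\ell}$.

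Transfer this bound to $\tau(X)$ and combine it with (8). For large $B$, the function $h=\mathbb Eg+\sqrt n\,F(\tau_{\le j})$ satisfies the required inequality. Each feature it uses is $\chi(P)$ for a polynomial $P$ of degree $j$, and so is determined by $2\kappa B$ tests. The number of features is bounded in terms of $B$ and $\kappa$. ∎

*Proof of (b).* Let $\bar g=g-\mathbb Eg$ have Hermite components $\bar g_s$, so that $\sum_ss\|\bar g_s\|_2^2\le1$. The Ornstein–Uhlenbeck smoothing $u=\sum_s(1-\delta)^s\bar g_s$ is 1-Lipschitz and satisfies (5), with $s$ in place of $|S|$.

Write $x=B^{-1/2}\sum_bx_b$ for independent standard Gaussian vectors $x_b$, which serve as the blocks. By the Hermite addition formula, the part of $u_s$ with degrees $(s_1,\dots,s_B)$ in the blocks carries the fraction $B^{-s}s!/\prod_bs_b!$ of $\|u_s\|_2^2$. Let $w$ keep the parts with all $s_b\le1$. The discarded fraction is at most $s^2/B$, and each part depends on at most $s$ blocks. So the bounds on $u-w$ in (6) hold.

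The function $u$ is $B^{-1/2}$-Lipschitz in each block. Gaussian concentration gives $\|v_b\|_6=O(B^{-1/2})$ and the choice of $\kappa$. The Gaussian Poincaré inequality gives $\sum_b\mathbb E_bv_b^2\le1$. Steps 3–5 now apply with $1$ in place of $1/4$, and with $\lambda_0=\sqrt{2(j+1)\ell}$.

The resulting tests are polynomial in $(x_1,\dots,x_B)$. We have $x_b=B^{-1/2}x+z_b$, where $(z_b)_b$ is independent of $x$. Fixing a value of $(z_b)_b$ for which the exceptional probability is at most its average gives degree-$j$ tests of $x$. ∎

## 4 $\ell_0$-Robust Classification via Higher-Order Boxes

Let $\mathcal X$ be $[0,1]^n$ or $[q]^n$, with uniform probability measure $\operatorname{Vol}$. Let $p$ be a distribution on $\mathcal X\times[K]$ with marginal $p_X$. Classifiers are Borel, and $\ell_0$ radii are nonnegative integers. The robust risk is
$$R(f,\epsilon)=\mathbb P_{(x,y)\sim p}\big(\exists x':\|x-x'\|_0\le\epsilon,\ f(x')\ne y\big).$$

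**Definition 4.1.** The distribution $p$ has *localization at most $L$* if $p_X(S)\le e^L\operatorname{Vol}(S)$ for every measurable $S$.

In the terminology of Pal et al. (2024), this says that $p_X$ is not $(1,t,\delta)$-localized for any $\delta<1$ and $t>L+\log\frac1{1-\delta}$.

### 4.1 Construction and Certification

**Definition 4.2 (Box-NN$_j$).** Take an order-$j$ system with $V=\{0,\dots,n\}$, and label some of its types. The classifier Box-NN$_j$ returns the label of the labeled type nearest to $\tau(x)$ in the distance $D$, breaking ties in a fixed way. Its size is the size of the system.

Let $d_1$ be this nearest distance, and let $d_2$ be the distance to the nearest type with another label. By (1) and the triangle inequality, the prediction is unchanged whenever $\|x-x'\|_0<(d_2-d_1)/2$. We call $x$ *certified at radius $r$* if $d_2-d_1>2r$.

For $j=1$, the points of a given type form a box $B_1\times\dots\times B_n$, and $D$ counts the pixels with $x_i\notin B_i$. So Box-NN$_1$ is Box-NN, with the certificate of Pal et al. (2024), applied after recoding each pixel so that the sides become intervals. We allow this recoding because neither volume nor $\ell_0$ distance sees the order of pixel values. For $j=0$ the classifier is constant.

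**Theorem 4.3.** *Let $p$ have localization at most $L$, let $\eta\in(0,1)$, and suppose that*
$$\epsilon-r\ge\Delta_j\big(L+\log(6K/\eta)\big).$$
*For every classifier $f$, there is a Box-NN$_j$ classifier that is correct and certified at radius $r$ with probability at least $1-R(f,\epsilon)-\eta$. Its size is bounded in terms of $n,K,L,\eta$ only.*

*Proof.* Let $A_y$ be the set of points whose whole $\epsilon$-ball is labeled $y$ by $f$, and discard labels for which it is empty. These sets are at pairwise distance at least $2\epsilon+1$, and $\mathbb P_{(x,y)\sim p}(x\in A_y)=1-R(f,\epsilon)$.

We first reduce $[0,1]^n$ to a finite grid. The sets $A_y$ are coanalytic, hence universally measurable. Replace them by nonempty compact subsets, losing probability at most $\eta/2$. For $y\ne y'$, the $(2\epsilon+1)$th largest of the numbers $|x_i-x'_i|$ is continuous and positive on $A_y\times A_{y'}$. It is therefore bounded away from zero. So the sets remain at distance at least $2\epsilon+1$ after a sufficiently fine uniform quantization. Quantization preserves the localization bound.

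On the grid, let $g_y$ be the distance to $A_y$. Put $\ell=L+\log(6K/\eta)$ and $s=\epsilon-r$. Apply Theorem 2.2 to each $g_y$ with $\theta=e^{-\ell}$, and merge the systems. Merging only increases $D$, so the resulting functions $F_y$ remain 1-Lipschitz. Outside a set $E$ of volume at most $3Ke^{-\ell}$, we have $|g_y-F_y\circ\tau|\le s$ for all $y$. By localization, $p_X(E)\le\eta/2$.

Give a type $\alpha$ the label $y$ if
$$F_y(\alpha)\le s\qquad\text{and}\qquad F_{y'}(\alpha)\ge2\epsilon+1-s\quad\text{for all }y'\ne y. \tag{10}$$
Types with different labels are at distance at least $2\epsilon+1-2s=2r+1$. If $x\in A_y\setminus E$, then $\tau(x)$ itself has label $y$. Thus $d_1=0$ and $d_2\ge2r+1$. ∎

For $j=0$ and balanced classes, the theorem says that beating a constant classifier at radius $\epsilon$ by a fixed margin requires $L\ge2\epsilon^2/n-O_K(1)$. This is the necessity of localization, with the constant given by classical concentration. Each higher $j$ describes what the classifier can look like once that necessary condition is met.

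### 4.2 Learning from Data

Let $\mathcal X=[q]^n$, and fix $K,L,\epsilon,\eta$. Let $\mathcal M_r$ be the least sample size with which some learner, for every $p$ with localization at most $L$, returns with probability at least $0.9$ a classifier $\hat f$ satisfying
$$R(\hat f,r)\le\inf_fR(f,\epsilon)+\eta .$$
The infimum is over all classifiers.

**Theorem 4.4.** *Put $\ell=L+\log(32K/\eta)$.*

*(a) If $\epsilon-r\ge\Delta_j(\ell)$, then $\mathcal M_r\le Cq^j$, where $C$ does not depend on $q$.*

*(b) Let $\gamma>0$ and $s=\sqrt{n\ell/(2(j+1))}+\gamma\sqrt n$. Suppose that $r=0$ and $s\le\epsilon$, or that $r\le\epsilon-2s$. Then $\mathcal M_r\le C(nq)^j$, where $C$ depends only on $j,K,L,\eta,\gamma$.*

*Proof.* (a) Apply Theorem 4.3 with $\eta/2$. Each feature is a table with at most $q^j$ entries, so there are $\exp(O(q^j))$ classifiers of the size it provides. Minimize the empirical robust risk among them, and use Hoeffding's inequality with a union bound.

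(b) For a classifier $f$, define $A_y$ and $g_y$ as above, and let $h_y$ be given by Theorem 3.1(a). Then $|g_y-h_y|\le s$ for all $y$, outside a set $E_f$ of volume at most $4Ke^{-\ell}$. Let $c_f(x)=y$ if the values $h_{y'}(x)$ satisfy the rule (10) for $y$, and let $c_f(x)=\bot$ if there is no such label. Then $c_f=y$ on $A_y\setminus E_f$.

Every $c_f$ is a function of $KN$ degree-$j$ tests. Polynomials of degree $j$ form a space of dimension at most $(nq)^j$. By Sauer's lemma, the graphs of the maps $c_f$ have VC dimension $O((nq)^j)$. Empirical risk minimization over these maps, counting $\bot$ as an error, proves the first case.

For the second case, put $A'_y=c_f^{-1}(y)\setminus E_f$. We have $g_y\le2s$ on $A'_y$, and $g_y\ge2\epsilon+1-2s$ on every other $A'_{y'}$. These sets are therefore at pairwise distance at least $2r+1$. The classifier $\tilde f$ that returns the label of the nearest one equals $y$ on the $r$-ball around each point of $A'_y$.

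By the packing bound for VC classes (Haussler, 1995), there is a list of $\exp(O((nq)^j))$ classifiers $f_1,f_2,\dots$ such that every $c_f$ differs from some $c_{f_i}$ on volume at most $e^{-\ell}$. This list does not depend on $p$. Removing $E_f$, $E_{f_i}$ and the disagreement set gives
$$R(\tilde f_i,r)\le R(f,\epsilon)+9Ke^{L-\ell}\le R(f,\epsilon)+\eta/2 .$$
It remains to minimize the empirical robust risk over the $\tilde f_i$. ∎

## 5 More Localization Can Force Higher Order

We now show that the loss $\Delta_j$ is unavoidable. Fix $n$ and $L$. Call a two-class distribution *admissible* if it has localization at most $L$ and some classifier has $R(f,\epsilon)=0$.

**Definition 5.1.** The radius $\epsilon$ is *$j$-hard* if both of the following hold.

1. For every learner using $o(q^{j+1})$ samples as $q\to\infty$, there are admissible distributions on $[q]^n$ on which its expected error, with no attack, is at least $1/2-o(1)$.
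2. For all $N$ and $\eta>0$, there is an admissible distribution on $[0,1]^n$ on which every function of an order-$j$ system of size $N$, with $V=\{0,\dots,n\}$, has error at least $1/2-\eta$.

**Theorem 5.2.** *Let $m=n/(j+1)$.*

*(a) For every $\gamma\in(0,1)$ there is $L_0$ such that, if $L_0\le L\le m/L_0$, every $\epsilon\le(1-\gamma)\Delta_j(L)$ is $j$-hard.*

*(b) There are absolute constants $c,L_0>0$ such that, if $m\ge4$ and $L\ge L_0$, every $\epsilon\le c\min(n,\Delta_j(L))-1$ is $j$-hard.*

*Proof.* We will choose a family $\mathcal E$ of subsets of $[n]$, called edges, each of size at least $j+1$. We will also choose $\mathcal A\subseteq\{\pm1\}^{\mathcal E}$ so that:

- $a=|\mathcal A|\,2^{-|\mathcal E|}\ge e^{-L}$;
- for $\omega\in\mathcal A$ and $\omega'\in-\mathcal A$, no set of at most $2\epsilon$ pixels meets all the edges on which they differ.

We first show that these two properties make $\epsilon$ $j$-hard.

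*The distributions.* Draw independent uniformly random tables $\phi_e:[q]^e\to\{\pm1\}$, and put
$$A_\pm=\{x:(\phi_e(x_e))_{e\in\mathcal E}\in\pm\mathcal A\}.$$
Let $p_\phi$ be uniform on $A_+\cup A_-$, with the sign as label. The second property puts the two sets at distance at least $2\epsilon+1$, so the nearest-set classifier has zero robust risk.

Each set has expected volume $a$. The memberships of $x$ and $x'$ are independent unless $x_e=x'_e$ for some edge, so each volume has variance at most $|\mathcal E|q^{-j-1}$. With probability $1-o(1)$, the union has volume $(2+o(1))a$ and $p_\phi$ is admissible.

*Learning.* Let the learner use $M=o(q^{j+1})$ samples. Choose $M'=o(q^{j+1})$ with $M+1=o(M')$. Draw $M'$ uniform points and reveal all the table entries they use. With probability $1-o(1)$, at least $M$ of them lie in $A_+\cup A_-$. The first $M$ of these form a sample from $p_\phi$, which we give to the learner.

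For a fixed $x$, the probability that any entry $\phi_e(x_e)$ has been revealed is at most $|\mathcal E|M'q^{-j-1}=o(1)$. If none has, then $x$ lies in each of $A_+$ and $A_-$ with conditional probability $a$, whatever the learner predicts. The expected misclassified volume is thus at least $a-o(1)$. Dividing by $(2+o(1))a$ proves the first part of Definition 5.1.

*Representation.* On $[q]^n$ there are $\exp(O(q^j))$ binary functions of order-$j$ systems of size $N$. Empirical risk minimization over them with $\lceil q^{j+1/2}\rceil$ samples has expected excess error $o(1)$. By the first part, for large $q$ all of them have error at least $1/2-\eta$ on some admissible distribution.

Spread each grid point uniformly over its cube in $[0,1]^n$. Choose an independent uniform representative of each interval in each coordinate. Restricting to these representatives turns a function of a system on $[0,1]^n$ into one on the grid, with the same order, size and expected error. This proves the second part.

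*Choice for (a).* Take $\lfloor m\rfloor$ disjoint edges of size $j+1$, and let
$$\mathcal A=\Big\{\omega:\sum_e\omega_e\ge2\epsilon+1\Big\}.$$
Members of $\mathcal A$ and $-\mathcal A$ differ on at least $2\epsilon+1$ disjoint edges. Since $2\epsilon\le(1-\gamma)\sqrt{2mL}$, the moderate deviation estimate for the binomial distribution gives
$$a\ge\exp\big(-((1-\gamma)^2+o(1))L\big)\qquad\text{as }L\to\infty,\ L/m\to0 .$$
This exceeds $e^{-L}$ when $L_0$ is large.

*Choice for (b).* If $L\le4m$, use the same construction. A sum of $k$ independent signs is at least $t$ with probability at least $c_0e^{-C_0t^2/k}$ for $0\le t\le k$, with absolute constants $c_0,C_0$. This gives $a\ge e^{-L}$ for small $c$ and large $L_0$.

If $L>4m$, put $b=\min(j+1,\lfloor\log_4(L/m)\rfloor)$. Form $\lfloor m/4\rfloor$ disjoint clusters, each consisting of $2b$ disjoint groups of $\lceil(j+1)/b\rceil$ pixels. A cluster has at most $4(j+1)$ pixels, so they fit in $[n]$. The edges are all unions of $b$ groups from one cluster, and $\mathcal A=\{(1,\dots,1)\}$. There are at most $m4^b\le L$ edges, so $a\ge e^{-L}$. Meeting all edges requires $b+1$ pixels in each cluster, and
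$$\lfloor m/4\rfloor(b+1)\ge\frac m8\min\big(j+1,\log_4(L/m)\big)\ge\frac1{16}\min(n,\Delta_j(L)).$$
This exceeds $2\epsilon$ if $c\le1/32$. ∎

The constants in the upper and lower bounds agree, so we can locate every threshold.

**Theorem 5.3 (The localization staircase).** *Fix a non-integer $\rho>1$ and put $j=\lfloor\rho\rfloor$. Fix $K\ge2$, $\eta\in(0,1/4]$ and $0\le\beta<1-\sqrt{\rho/(j+1)}$. There is $L_0$ such that the following hold whenever*
$$L=\rho\cdot\frac{2\epsilon^2}{n}\in[L_0,\ n/L_0]\qquad\text{and}\qquad0\le r\le\beta\epsilon .$$

1. *The conclusion of Theorem 4.3 holds for Box-NN$_j$. In contrast, for any bound on the size, classifiers of order $j-1$ can be forced to have error arbitrarily close to $1/2$.*
2. *$\mathcal M_r=\Theta(q^{j})$ as $q\to\infty$.*
3. *$\mathcal M_0\le C(nq)^j$ for every $q$, where $C$ depends only on $\rho,K,L,\eta$.*

*Proof.* With $\ell=L+\log(32K/\eta)$,
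$$\sqrt{\frac{n\ell}{2(j+1)}}+\sqrt n=\epsilon\left(\sqrt{\frac{\rho}{j+1}\cdot\frac\ell L}+\sqrt{\frac{2\rho}L}\right)\le(1-\beta)\epsilon$$
for large $L_0$. Theorems 4.3 and 4.4 give the upper bounds.

For large $L_0$ we also have $\Delta_{j-1}(L)=\epsilon\sqrt{\rho/j}$. Since $\rho>j$, Theorem 5.2(a) shows that $\epsilon$ is $(j-1)$-hard. A learner attaining $\mathcal M_r$ has expected error at most $\eta+0.1<1/2$ on admissible distributions. So $\mathcal M_r$ cannot be $o(q^j)$ along any sequence of values of $q$. ∎

**Implications for Box-NN.** For $\rho<1$, no classifier on balanced classes is usefully robust. For $1<\rho<2$, the existence of a robust classifier guarantees a certified one made of boundedly many boxes. For $\rho>2$, a perfectly robust classifier may exist while any prescribed number of boxes performs at chance. Better optimization cannot repair this failure. Features of $\lfloor\rho\rfloor$ pixels repair it, and they keep the same margin certificate.

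## 6 The Staircase for $\ell_2$ Attacks

For Euclidean attacks, the staircase appears in the exponent of the dimension. In this section $\mathcal X=\mathbb R^n$, radii are real and measured in $\ell_2$, and the standard Gaussian measure $\mu$ replaces $\operatorname{Vol}$ in Definition 4.1. The definition of $\mathcal M_0$ is otherwise unchanged.

**Theorem 6.1.** *Fix a non-integer $\rho>1$, $K\ge2$ and $\eta\in(0,1/4]$. For every sufficiently large fixed $\epsilon$, and $L=\rho\epsilon^2/2$,*
$$\mathcal M_0=\Theta\big(n^{\lfloor\rho\rfloor}\big)\qquad\text{as }n\to\infty .$$

*Proof.* Put $j=\lfloor\rho\rfloor$ and $\ell=L+\log(32K/\eta)$.

*Upper bound.* For large $\epsilon$ we have $\sqrt{2\ell/(j+1)}+1<\epsilon$. The robust sets $A_y$ of any classifier are at pairwise distance at least $2\epsilon$. Apply Theorem 3.1(b), with $\gamma=1$, to the distance from each nonempty $A_y$. The classifier $\arg\min_yh_y$ is then correct on every $A_y$, outside a set of $p_X$-mass at most $4Ke^{L-\ell}\le\eta/2$. It is a function of $KN$ degree-$j$ tests. The graphs of such functions have VC dimension $O(n^j)$, so empirical risk minimization applies.

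*Lower bound.* Let $x^1,\dots,x^j$ be disjoint blocks of $d=\lfloor n/j\rfloor$ coordinates. Let $W$ be an order-$j$ tensor with independent standard Gaussian entries, and put
$$P(x)=d^{-j/2}\langle W,x^1\otimes\dots\otimes x^j\rangle,\qquad t=\epsilon\sqrt j+1,\qquad a=\mathbb P(N(0,1)\ge t).$$
Since $j<\rho$, we have $a\ge e^{-L}$ for large $\epsilon$.

Call $x$ *good* if all $\|x^i\|_2\le2\sqrt d$ and $\|\nabla P(x)\|_2\le\sqrt j+1/(2\epsilon)$. Given $x$, the gradient in block $i$ has independent centered Gaussian entries of variance $d^{-j}\prod_{i'\ne i}\|x^{i'}\|_2^2$. So $x\sim\mu$ is good except with probability $e^{-\Omega(d)}$ over $(x,W)$. Let $A_\pm$ be the set of good points with $\pm P\ge t$.

A standard net argument shows that, with probability $1-o(1)$, the multilinear form $W$ is $O(\sqrt d)$ on all tuples of unit vectors. In that case $\|\nabla^2P\|_{\rm op}=O(d^{-1/2})$ on the convex set where all $\|x^i\|_2\le2\sqrt d$. Good points within distance $2\epsilon$ then satisfy
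$$|P(x)-P(x')|\le2\epsilon\sqrt j+1+o(1)<2t .$$
Thus the $\epsilon$-balls around $A_+$ are disjoint from those around $A_-$.

For independent $x,x'\sim\mu$, the pair $(P(x),P(x'))$ converges in law to two independent standard Gaussians. By Chebyshev's inequality, $\mu(A_\pm)\to a$ in probability over $W$. So with probability $1-o(1)$, the measure $\mu$ conditioned on $A_+\cup A_-$, labeled by the sign of $P$, is admissible.

Given $M=o(d^j)$, choose $M'=o(d^j)$ with $M+1=o(M')$. Reveal $M'$ Gaussian points and their values of $P$. Give the learner the first $M$ with $|P|\ge t$, and their labels. With probability $1-o(1)$ there are enough such points and all are good, so this simulates a true sample.

The revealed values determine only the projection of $W$ onto a subspace of dimension at most $M'$. For a fresh $x$, the tensor $x^1\otimes\dots\otimes x^j$ is isotropic. The contribution of this projection to $P(x)$ therefore has mean square at most $M'/d^j=o(1)$. Given $x$ and the revealed data, the rest of $P(x)$ is a centered Gaussian whose variance tends to 1 in probability.

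The expected misclassified measure is thus at least $a-o(1)$, and the expected error is at least $1/2-o(1)$. As in Theorem 5.3, this gives $\mathcal M_0=\Omega(n^j)$. ∎

## 7 Conclusion, Limitations and Future Work

Localization was known to be necessary for robustness. We have shown that its amount, measured in units of the necessary minimum, fixes the interaction order of a robust classifier and the exponent of its sample complexity. The impossibility of robustness and the box geometry are the first two steps of this staircase.

The results are worst-case statements and do not predict performance on a particular dataset. The size bounds are very large, and our learners are not computationally efficient. For $\ell_0$ attacks, we determine the exponent of $q$ but only bound that of $n$. The bound that is polynomial in $n$ also doubles the loss in radius when the output must itself be robust. We leave open the integer values of $\rho$, and whether an efficient learner can attain the exponents found here.

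## A Auxiliary Lemmas and Proofs

Both lemmas are known; see Caputo et al. (2015) and Boucheron et al. (2013, Chapter 6). We include proofs of the forms used above.

**Lemma A.1 (Shearer's inequality).** *Let $W$ be a positive function of independent finite random variables $U_1,\dots,U_M$. Let $G_1,\dots,G_n\subseteq[M]$ cover each index at least $k$ times. Then*
$$k\operatorname{Ent}(W)\le\sum_i\mathbb E\operatorname{Ent}_{G_i}(W),$$
*where $\operatorname{Ent}_G$ is entropy in the variables indexed by $G$.*

*Proof.* Put $e_a=\mathbb E\operatorname{Ent}_{\{a\}}(\mathbb E[W\mid U_{\le a}])\ge0$. Telescoping gives $\operatorname{Ent}(W)=\sum_ae_a$, and likewise
$$\mathbb E\operatorname{Ent}_G(W)=\sum_{a\in G}\mathbb E\operatorname{Ent}_{\{a\}}\big(\mathbb E[W\mid U_{\le a},U_{G^c}]\big).$$
The functional $\operatorname{Ent}$ is convex. Averaging over the variables $U_b$ with $b>a$ and $b\notin G$ shows that the $a$th term is at least $e_a$. Now sum over $G_1,\dots,G_n$. ∎

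**Lemma A.2.** *Let $Z$ be a bounded random variable.*

*(i) If $Z$ lies in an interval of length 1, then $\operatorname{Ent}(e^{\lambda Z})\le\min(\lambda^2/8,|\lambda|)\,\mathbb Ee^{\lambda Z}$.*

*(ii) For every constant $z$,*
$$\operatorname{Ent}(e^{\lambda Z})\le\frac{\lambda^2}2\,\mathbb E\big[e^{\lambda Z}(Z-z)^2e^{|\lambda(Z-z)|}\big].$$

*(iii) If $\operatorname{Ent}(e^{\lambda Z})\le\varphi(|\lambda|)\,\mathbb Ee^{\lambda Z}$ for all $|\lambda|\le\lambda_0$, then*
$$\mathbb P\Big(|Z-\mathbb EZ|>\frac\ell{\lambda_0}+\int_0^{\lambda_0}\frac{\varphi(\lambda)}{\lambda^2}\,d\lambda\Big)\le2e^{-\ell}.$$

*Proof.* Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$. Then
$$\frac{\operatorname{Ent}(e^{\lambda Z})}{\mathbb Ee^{\lambda Z}}=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda t\Lambda''(t)\,dt .$$

For (i), $\Lambda''$ is the variance of $Z$ under a tilted law, so it is at most $1/4$. This gives the first bound. Both $\Lambda'(\lambda)$ and $\Lambda(\lambda)/\lambda$ lie between the extreme values of $Z-\mathbb EZ$, which gives the second.

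For (ii), use $\operatorname{Ent}(W)\le\mathbb E[W\log(W/c)-W+c]$, valid for all $c>0$, with $W=e^{\lambda Z}$ and $c=e^{\lambda z}$. Then use $e^{-t}-1+t\le t^2e^{|t|}/2$.

For (iii), the hypothesis gives $(\Lambda(\lambda)/\lambda)'\le\varphi(\lambda)/\lambda^2$ on $(0,\lambda_0]$, and $\Lambda(\lambda)/\lambda\to0$ as $\lambda\to0$. Integrate, apply Markov's inequality to $e^{\lambda_0(Z-\mathbb EZ)}$, and repeat for $-Z$. ∎
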